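# The best return strategy for strongly-convex stochastic gradient descent under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Harvey, Liaw and Randhawa proved that a non-uniform average of the iterates of stochastic gradient descent minimizes a non-smooth, strongly-convex function to error $O(\log(1/\delta)/T)$ with probability $1-\delta$, provided the noise is subgaussian. The corresponding bound in expectation needs only finite variance. We show that under finite variance their guarantee is out of reach of *every* function of the run, and we determine the best achievable error up to constant factors, for all $T$ and all $\delta<1/4$. For their step sizes it is $\Theta(\delta^{-1/4}/T)$ when $\delta\ge T^{-4/5}$. It passes through an unbounded number of other power laws as $\delta$ decreases, and is constant once $\delta\le\exp(-\log^2T)$. One checkpoint rule attains it for all $\delta$ at once. We also show that subexponential tails are the threshold for the rate $O(\log(1/\delta)/T)$.

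## 1 Introduction

An implementation of stochastic gradient descent (SGD) has two parts: a loop that takes gradient steps, and a *return strategy* that turns the finished run into an answer. For non-smooth, strongly-convex functions the second part matters. The final iterate and the uniform average both lose a factor $\log T$ [10, 17]. Suffix averaging [17] and non-uniform averaging [13] recover the optimal expected error $O(1/T)$ from the same kind of loop.

Harvey, Liaw and Randhawa [11] showed that the non-uniform average is also reliable. Its error is $O(\log(1/\delta)/T)$ with probability $1-\delta$. However, their theorem assumes subgaussian noise, whereas [13] assumes only a second moment. Under the weaker assumption, Markov's inequality gives just $O(1/(\delta T))$.

Can a better return strategy close this gap? There is reason for hope. Large stochastic gradients are visible, so a strategy could discard the affected iterates, take medians, or fit a robust model to all the gradients it has seen. For $f(x)=\frac12(x-a)^2$ with i.i.d. additive noise, the run reveals $T$ independent unbiased samples of $a$, and median-of-means gives error $O(\log(1/\delta)/T)$.

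**Main theoretical results.** In general, a return strategy can close part of the gap, and we determine how much. For finite variance and the step sizes $2/(\mu(t+1))$ of [11, 13], the optimal error over all return strategies has order

$$\inf_{j=0,1,2,\dots}\ \big(\delta\,T^{4+j}\big)^{-8/(32+9j+j^2)} .$$

| Failure probability ($\delta<1/4$) | Order of the optimal error |
|---|---|
| $\delta\ge T^{-4/5}$ | $\delta^{-1/4}\,T^{-1}$ |
| $T^{-3/2}\le\delta\le T^{-4/5}$ | $\delta^{-4/21}\,T^{-20/21}$ |
| $T^{-15/7}\le\delta\le T^{-3/2}$ | $\delta^{-4/27}\,T^{-8/9}$ |
| $\vdots$ | $\vdots$ |
| $\delta\le\exp(-\log^2T)$ | $1$ |

The lower bound holds in one dimension with i.i.d. noise. The upper bound holds in every dimension, and its strategy does not know $\delta$. We prove both for every moment order $p\in(1,2]$ and every step-size constant $c\ge1$.

Here is the intuition for the exponent $1/4$. To reach error $\varepsilon$, the iterates must come within about $\sqrt\varepsilon$ of the minimizer, which takes about $1/\varepsilon$ steps. A displacement at that time shrinks by a factor $(\varepsilon T)^2$ by time $T$. So a single jump, of probability about $(\varepsilon T)^{-4}$, can keep the whole run away from the minimizer. For smaller $\delta$ the required jump no longer fits in the feasible region, and $j$ further jumps are needed.

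We also find how far the noise assumption of [11] can be relaxed. With tails $\exp(-x^\alpha)$, their guarantee survives for $\alpha=1$ and fails for every return strategy when $\alpha<1$.

### 1.1 Related Work

Return strategies with optimal expected error appear in [13, 17, 19], and high-probability analyses under light tails in [10, 11]. Zhu, Zhang and Xia [23] find sharp constants for outputs in the convex hull of a subgradient trajectory.

**High-probability upper bounds.** Under heavy tails, polylogarithmic dependence on $1/\delta$ can be obtained by changing the loop, for example by clipping the gradients [14, 15]. Zhang et al. [22] give sharp statistical rates for unrestricted algorithms. Another approach combines several separate runs [4]. Suvorikova et al. [20] compare clipped and unclipped averaged SGD.

For unmodified SGD on strongly-convex functions, Fatkhullin, Hübler and Lan [7] bound the $(p/2)$-th moment of the error. For $p<2$, Markov's inequality turns this into $O(\delta^{-2/p}T^{-2(p-1)/p})$. With step-size constant $2$, our strategy lowers the exponent of $1/\delta$ from $2/p$ to $(p-1)/p^2$.

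**High-probability lower bounds.** The closest results restrict the output. Sadiev et al. [18] show that the iterates of SGD can need $\Omega(1/\sqrt{\varepsilon\delta})$ steps. Theorem 3.3 of [7] proves polynomial dependence on $1/\delta$ for unconstrained convex problems, when the output is a linear combination of the gradients with coefficients fixed in advance. Neither result covers outputs chosen adaptively from the run.

**Ideas used from earlier work.** Bhattacharya, Palmowski and Zwart [1] showed that a heavy-tailed sample average stays in a fixed compact convex set away from its mean with probability of lognormal type, by means of logarithmically many jumps. The same mechanism produces our regime $\exp(-\log^2T)$. Hiding a bias behind a rare compensating value is standard in mean estimation [5]. Our upper bound normalizes a martingale by the running maximum of the distance, as in [12, 15], and uses a $p$-th power as a potential, as in [7].

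## 2 Preliminaries

Fix $p\in(1,2]$ and $c\ge1$, and put $\gamma=1-1/p$. The letter $C$ denotes a constant, at least $1$, that depends only on $p$ and $c$ and may change between occurrences.

An *instance* consists of a closed convex set $\mathcal X\subseteq\mathbb R^n$, a $\mu$-strongly convex function $f:\mathcal X\to\mathbb R$ with minimizer $x^*$, a point $x_1\in\mathcal X$, and a gradient oracle. SGD computes

$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\hat g_t),\qquad \eta_t=\frac{c}{\mu(t+c-1)},\qquad t=1,\dots,T. \tag{1}$$

The choice $c=1$ gives the classical step $1/(\mu t)$, and $c=2$ gives the step of [11, 13]. Let $\mathcal F_t=\sigma(\hat g_1,\dots,\hat g_t)$. The oracle satisfies

$$g_t:=\mathrm E[\hat g_t\mid\mathcal F_{t-1}]\in\partial f(x_t),\qquad \mathrm E\big[\|\hat g_t\|^p\mid\mathcal F_{t-1}\big]\le G^p. \tag{2}$$

Write $\hat z_t=g_t-\hat g_t$, $d_t=\|x_t-x^*\|$ and $\Delta(x)=f(x)-f(x^*)$.

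A *return strategy* is any measurable, possibly randomized, map from $(x_1,\hat g_1,\dots,x_T,\hat g_T,x_{T+1})$ to a point $\hat x\in\mathcal X$. It may depend on $\mathcal X,\mu,G,p,c,T$ and $\delta$.

Measuring $x$ in units of $G/\mu$ and $f$ in units of $G^2/\mu$ reduces any instance to $\mu=G=1$. In these units, $1/t\le\eta_t\le\min\{1,c/t\}$, and strong convexity gives

$$\tfrac12d_t^2\le\Delta(x_t)\le\langle g_t,x_t-x^*\rangle-\tfrac12d_t^2. \tag{3}$$

Since $\|g_t\|\le1$, it follows that $d_t\le1$ and $\Delta(x_t)\le\frac12$ for all $t\le T$.

Our strategy cuts the run into dyadic epochs. A number $B_k$ tracks the remaining effect of the unusually large gradients seen up to epoch $k$.

> **Algorithm 1** (return the average of the calmest epoch).
>
> 1. Run (1). Let $K=\lfloor\log_2(T+1)\rfloor$, $\theta=2^{-c}$ and $B_0=1$.
> 2. For $k=1,\dots,K$, let $I_k=\{2^{k-1},\dots,2^k-1\}$, let $\bar x_k$ be the uniform average of $x_t$ over $I_k$, and set
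> $$U_k=2^{-k}\sum_{t\in I_k}\frac{\|\hat g_t\|}{G}\,\mathbf 1\{\|\hat g_t\|>G\,2^{k/p}\},\qquad B_k=\min\{1,\ \theta B_{k-1}+U_k\}.$$
> 3. Let $s_k=2^{-\gamma k}$, $\pi_k=(K/k)^3s_k$ and $S_k=\max\{B_k,\pi_k\}$.
> 4. Return $\bar x_{\hat k}$, where $\hat k$ minimizes $S_k$.

**Remark 2.1.** The pairs $(\bar x_k,B_k)$ can be accumulated during the run without knowing $T$. Only $O(\log T)$ of them are stored, and $f$ is never evaluated.

To state the rate, define for integers $j\ge0$

$$a_j=cp+(p-1)j,\qquad e_j=\frac{(p-1)j(j+1)}{2c},\qquad b_j=\frac{a_j}{\gamma}+e_j,$$

$$\Psi_j(r)=T^{-a_j}r^{-b_j},\qquad \rho(T,\delta)=\inf_{j\ge0}\big(\delta T^{a_j}\big)^{-1/b_j}.$$

The terms of the infimum tend to $1$, so $0<\rho\le1$. We have $b_j\ge1$, $a_j=\Theta(j+1)$ and $b_j=\Theta((j+1)^2)$. In particular, any factor $(C(j+1))^{C(j+1)}$ can be absorbed into $C^{b_j}$.

**Claim 2.2.** Suppose $r\in(0,1)$ and $Tr^{1/\gamma}\ge1$. Let $J=\log T/\log(1/r)$ and $j(r)=\lfloor c(J-1/\gamma)\rfloor$. Then $j(r)$ minimizes $\Psi_j(r)$ over $j$, and $\gamma J/2\le j(r)+1\le cJ$.

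*Proof.* The ratio $\Psi_j(r)/\Psi_{j-1}(r)=(Tr^{1/\gamma+j/c})^{-(p-1)}$ is at most $1$ exactly when $j\le j(r)$. The upper bound on $j(r)+1$ holds because $c/\gamma\ge1$. The lower bound follows from $j(r)+1\ge\max\{1,J-1/\gamma\}$. ∎

### 2.1 Probability tools

**Theorem 2.3** (Freedman [8]). Let $Y_1,\dots,Y_m$ be martingale differences with $|Y_t|\le R$, whose conditional variances sum to at most $\sigma^2$. Then, for $u>0$,

$$\Pr\Big[\max_{i\le m}\Big|\sum_{t\le i}Y_t\Big|\ge u\Big]\le2\exp\Big(-\frac{u^2}{2(\sigma^2+Ru)}\Big).$$

We also use the norm $\|\xi\|_{\psi_1}=\inf\{u>0:\mathrm E\,e^{|\xi|/u}\le2\}$. Up to the value of $C$, the bound $\|\xi\|_{\psi_1}\le C$ is equivalent to $\Pr[|\xi|>u]\le2e^{-u/C}$ for all $u\ge0$ [21, Section 2.7].

Finally, for $a,b\ge0$ and $p\in(1,2]$,

$$(a+b)^p\le a^p+pa^{p-1}b+b^p, \tag{4}$$

as one sees by differentiating in $b$.

## 3 Main results

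The first two theorems show that the optimal error is $\Theta\big(\frac{G^2}{\mu}\rho(T,\delta)^2\big)$. The lower bound is proved in Section 5 and Appendix B.

**Theorem 3.1.** For every $T\ge1$ and $\delta\in(0,1/4)$, there are two one-dimensional instances with the following property. On at least one of them, any given return strategy has

$$f(\hat x)-f(x^*)\ \ge\ \frac{G^2}{C\mu}\,\rho(T,\delta)^2$$

with probability greater than $\delta$. The instances share $\mathcal X$, $x_1$ and the law of the noise $\hat z_t$, which is i.i.d. The conclusion holds even if the strategy is also given the exact values $f(x_t)$ and subgradients $g_t$.

The matching upper bound is proved in Section 4.

**Theorem 3.2.** For every instance, every $T\ge1$ and every $\delta\in(0,1)$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,

$$f(\hat x)-f(x^*)\ \le\ \frac{CG^2}{\mu}\,\rho(T,\delta)^2 .$$

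**Remark 3.3.** Taking $p=c=2$ gives the formula in the introduction, and Claim 2.2 gives the breakpoints in the table.

In general, as $T\to\infty$, we have $\rho\to0$ if and only if $\log(1/\delta)=o(\log^2T)$. Indeed, $\log\rho=\inf_j(\log(1/\delta)-a_j\log T)/b_j$. If $\log(1/\delta)\ge\kappa\log^2T$, every term is at least $-a_j^2/(4\kappa b_j)\ge-C/\kappa$. If $\log(1/\delta)=o(\log^2T)$, take the least $j$ with $a_j\log T\ge2\log(1/\delta)$. Then $j=o(\log T)$, and its term is at most $-\log T/(C(j+1))$.

**Remark 3.4.** For $p=c=2$, the non-uniform average does not attain Theorem 3.2, by the usual single-spike example (compare [2]). Take $f(x)=x^2/2$ on $[0,1]$, $T\ge4$ and $T^{-1/2}\le r\le1$. Let the noise be $\pm rT$ with probability $(rT)^{-2}/2$ each, and $0$ otherwise. With probability $\Omega(1/(r^2T))$ there is exactly one spike, it is positive, and it falls in $[T/4,T/2]$. All later iterates are then $\Omega(r)$, so the average has error $\Omega(r^2)$. Thus the Markov bound $\min\{1,1/(\delta T)\}$ is tight for that strategy when $\delta$ is below a constant.

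The last theorem, proved in Appendix C, concerns noise with moments of all orders.

**Theorem 3.5.** Replace the moment bound in (2) by $\mathrm E[\exp((\|\hat g_t\|/G)^\alpha)\mid\mathcal F_{t-1}]\le2$.

(a) Let $\alpha=1$ and $c=2$. For all $T$ and $\delta\in(0,1)$, the non-uniform average $\sum_{t\le T}\frac{2t}{T(T+1)}x_t$ has error $O\big(\frac{G^2\log(3/\delta)}{\mu T}\big)$ with probability at least $1-\delta$.

(b) Let $\alpha\in(0,1)$. There are two instances and a constant $C_\alpha$, depending only on $\alpha$ and $c$, such that for every $T$, any return strategy has error at least $G^2/(C_\alpha\mu)$ with probability greater than $\exp(-C_\alpha T^\alpha)$ on one of them.

At $\delta=\exp(-C_\alpha T^\alpha)$ we have $\log(1/\delta)/T\to0$. So part (b) rules out the guarantee of part (a) for every strategy.

## 4 Proof of high probability upper bound

Assume $\mu=G=1$, and let $\mathcal H_k=\mathcal F_{2^k-1}$ be the history at the end of epoch $k$. The proof rests on two lemmas, established in the subsections below. The first says that the observable quantity $B_k$ controls the error of epoch $k$, up to a light-tailed term.

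**Lemma 4.1.** For each $1\le k\le K$ there is an $\mathcal H_k$-measurable $\xi_k\ge0$ with $\|\xi_k\|_{\psi_1}\le C$ and

$$\Delta(\bar x_k)^{1/2}\le C(B_k+s_k\xi_k).$$

Moreover, $\mathrm E\,B_k^p\le Cs_k^p$.

The second says that $B_k$ is unlikely to stay large.

**Lemma 4.2.** Let $1\le k\le K$ and $s_k\le y\le1$. For every integer $j\ge0$,

$$\Pr[B_l\ge y\text{ for all }k<l\le K\mid\mathcal H_k]\ \le\ C^{b_j}\,(1+B_k/y)^p\,2^{-a_j(K-k)}\,y^{-e_j}.$$

**Proof** (of Theorem 3.2). Let $A\ge2$ be a constant, to be fixed at the end. No constant $C$ below depends on $A$. Put $r_0=2\rho(T,\delta)$ and $r=Ar_0$.

If $r_0>A^{-2}$, then $\Delta(\hat x)\le\frac12\le2A^4\rho^2$ surely. So assume $r_0\le A^{-2}$, which gives $r\le\sqrt{r_0}\le\frac12$.

By the definition of $\rho$, some $\Psi_i(r_0)$ is at most $\delta<1$. This forces $Tr_0^{1/\gamma}>1$, and in particular $T>16$. Let $j=j(r_0)$, so that $\Psi_j(r_0)\le\delta$ by Claim 2.2.

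Let $\ell=\log_2(1/r)\ge1$. Then $\ell$ is within a factor $2$ of $\log_2(1/r_0)$, and $K$ is within a factor $2$ of $\log_2T$. Claim 2.2 therefore gives

$$(j+1)/C\ \le\ K/\ell\ \le\ C(j+1). \tag{5}$$

Also $2^K>T/2$, so $\pi_K=s_K\le2r_0\le r$. Note that $\pi_k$ is strictly decreasing in $k$.

By Lemma 4.1, $\Delta(\hat x)\le Cr^2$ unless one of the following events occurs:

$$E_1=\{S_{\hat k}>r\},\qquad E_2=\{S_{\hat k}\le r,\ s_{\hat k}\xi_{\hat k}>r\}.$$

*The event $E_1$.* Let $k$ be the least index with $\pi_k\le r$. On $E_1$ we have $B_l>r$ for all $l\ge k$.

Since $s_k\le r$, we have $k\ge\ell/\gamma\ge2$, and so $K/k\le C(j+1)$ by (5). By minimality, $r<\pi_{k-1}\le16\pi_k$. Hence

$$2^{\gamma k}=(K/k)^3/\pi_k\le C(j+1)^3/r.$$

Apply Lemma 4.2 with $y=r$ and take expectations, using $\mathrm E\,B_k^p\le Cr^p$. This yields

$$\Pr[E_1]\le C^{b_j}\,T^{-a_j}\Big(\frac{C(j+1)^3}{r}\Big)^{a_j/\gamma}r^{-e_j}\le C^{b_j}\Psi_j(r).$$

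*The event $E_2$.* Fix any $k$ with $\pi_k\le r$. Put $u=r/s_k$ and $v=r/\pi_k$, so that $1\le v\le u$.

Suppose $E_2$ occurs with $\hat k=k$. Then $S_k\in[y,2y)$ for one of the at most $2u$ numbers $y=2^m\pi_k\le r$, where $m\ge0$ is an integer. For this $y$ we have $\xi_k>u$ and $B_k<2y$, and both conditions are $\mathcal H_k$-measurable. For every $l>k$ we have $S_l\ge y>\pi_l$, and hence $B_l\ge y$. Lemmas 4.1 and 4.2 give

$$\begin{aligned}\Pr[E_2,\ \hat k=k]&\le 2u\cdot2e^{-u/C}\cdot C^{b_j}\,2^{-a_j(K-k)}\,\pi_k^{-e_j}\\&\le C^{b_j}\,\Psi_j(r)\cdot u^{1+a_j/\gamma}\,v^{e_j}\,e^{-u/C},\end{aligned} \tag{6}$$

where we substituted $2^{\gamma k}=u/r$ and $1/\pi_k=v/r$.

The factor $(K/k)^3$ in $\pi_k$ is there to control $v$. Since $\gamma k=\ell+\log_2u\le\ell(1+\log_2u)$, inequality (5) gives

$$v=u\Big(\frac kK\Big)^3\le\frac{Cu(1+\log_2u)^3}{(j+1)^3}\le C\Big(\frac{u}{(j+1)^2}\Big)^{3/2}.$$

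Split $e^{-u/C}$ in (6) into three equal factors $e^{-u/C'}$, and use $u^ae^{-u/C'}\le(C'a)^a$. The first two factors give

$$u^{1+a_j/\gamma}e^{-u/C'}\le(C(j+1))^{C(j+1)}\le C^{b_j},\qquad v^{e_j}e^{-u/C'}\le\Big(\frac{Ce_j}{(j+1)^2}\Big)^{3e_j/2}\le C^{b_j},$$

with the convention $0^0=1$. The third factor sums over $k$ to at most $C$, because $u\ge1$ grows geometrically with $k$. Thus $\Pr[E_2]\le C^{b_j}\Psi_j(r)$.

Altogether,

$$\Pr[E_1\cup E_2]\le C^{b_j}\Psi_j(r)=(C/A)^{b_j}\Psi_j(r_0).$$

This is at most $\delta$ once $A\ge C$. ∎

### 4.1 Bounding the error of an epoch

Fix an epoch $k$. Call a sequence of vectors $(v_t)_{t\in I_k}$ *admissible* if each $v_t$ is $\mathcal F_{t-1}$-measurable and $\|v_t\|\le1$. Define

$$N(v)=2^{-k}\max_{m\in I_k}\Big|\sum_{t\in I_k,\ t\le m}\langle\hat z_t,v_t\rangle\Big|,\qquad V=2^{-k}\Big(\sum_{t\in I_k}\|\hat g_t\|^2\Big)^{1/2}.$$

The following truncation estimates are proved in Appendix A.

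**Claim 4.3.**

(a) $\mathrm E[U_k\mid\mathcal H_{k-1}]\le s_k$ and $\mathrm E[U_k^p\mid\mathcal H_{k-1}]\le2s_k^p$.

(b) For admissible $v$, we have $\max\{N(v),V\}\le U_k+s_k\chi$ for some $\mathcal H_k$-measurable $\chi\ge0$ with $\|\chi\|_{\psi_1}\le C$.

**Proof** (of Lemma 4.1). Projection is non-expansive, so

$$d_{t+1}^2\le d_t^2-2\eta_t\langle g_t,x_t-x^*\rangle+2\eta_t\langle\hat z_t,x_t-x^*\rangle+\eta_t^2\|\hat g_t\|^2. \tag{7}$$

By (3), the first two terms on the right sum to at most $(1-\eta_t)^2d_t^2$. Let $w_t=(t+c-1)^c$ and $D_t=w_td_t$. Bernoulli's inequality gives $w_t/w_{t+1}\ge1-\frac{c}{t+c}\ge1-\eta_t\ge0$. Therefore

$$D_{t+1}^2\le D_t^2+2\eta_tw_{t+1}^2\langle\hat z_t,x_t-x^*\rangle+\eta_t^2w_{t+1}^2\|\hat g_t\|^2. \tag{8}$$

For $2^{k-1}\le t\le2^k$, let $M_t=\max_{2^{k-1}\le i\le t}D_i$. In this range $w_t=\Theta(2^{ck})$ and $\eta_t=\Theta(2^{-k})$, and $d_t\le C2^{-ck}M_t$. So there are a constant $C_0$ and admissible sequences $v,v'$ such that, for $t\in I_k$,

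$$2\eta_tw_{t+1}^2(x_t-x^*)=C_0\,2^{ck-k}M_tv_t,\qquad 2\eta_t(x_t-x^*)=C_0\,2^{-ck-k}M_tv'_t.$$

When $M_t=0$ we take $v_t=v'_t=0$. Put

$$W_k=N(v)+N(v')+V,\qquad M=M_{2^k},\qquad R_i=D_{2^i}.$$

Since $M_t$ is non-negative and non-decreasing, summation by parts gives $|\sum_{t\le m}M_tY_t|\le2M\max_i|\sum_{t\le i}Y_t|$ for any reals $(Y_t)_{t\in I_k}$. Summing (8) over each initial segment of $I_k$ therefore yields

$$M^2\le R_{k-1}^2+C2^{ck}W_kM+C2^{2ck}W_k^2.$$

Solving this quadratic inequality,

$$R_k\le M\le R_{k-1}+C2^{ck}W_k. \tag{9}$$

Next sum (7) over $I_k$, using $\langle g_t,x_t-x^*\rangle\ge\Delta(x_t)$ and $2\eta_t\ge1/|I_k|$. Jensen's inequality and (9) give

$$\Delta(\bar x_k)\le\sum_{t\in I_k}2\eta_t\Delta(x_t)\le d_{2^{k-1}}^2+C2^{-ck}MW_k+CW_k^2\le C\big(\theta^kR_{k-1}+W_k\big)^2.$$

For $0\le i<k$ we have $R_i\le C2^{ci}$, because $d_{2^i}\le1$. Iterating (9) back to index $i$ gives

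$$\Delta(\bar x_k)^{1/2}\le C\Big(\theta^{k-i}+\sum_{l=i+1}^k\theta^{k-l}W_l\Big). \tag{10}$$

By Claim 4.3(b), $W_l\le3U_l+s_l\chi_l$, where $\chi_l\ge0$ is $\mathcal H_l$-measurable and $\|\chi_l\|_{\psi_1}\le C$. Define

$$\xi_k=\sum_{l=1}^k2^{-(c-\gamma)(k-l)}\chi_l.$$

Then $s_k\xi_k=\sum_{l\le k}\theta^{k-l}s_l\chi_l$, and $\|\xi_k\|_{\psi_1}\le C$ because $c>\gamma$.

Let $i$ be the last index in $\{0,\dots,k\}$ with $B_i=1$. If $i=k$, then $\Delta(\bar x_k)\le\frac12\le B_k^2$. Otherwise $B_k=\theta^{k-i}+\sum_{l=i+1}^k\theta^{k-l}U_l$, and (10) gives the claimed bound.

Finally, $B_k\le\theta^k+\sum_{l\le k}\theta^{k-l}U_l$. Minkowski's inequality and Claim 4.3(a) give $\mathrm E\,B_k^p\le Cs_k^p$. ∎

### 4.2 Bounding the probability that $B_k$ stays large

**Proof** (of Lemma 4.2). Let $\tilde B_k=\max\{B_k,y\}$, and let $\tilde B_l=\min\{1,\theta\tilde B_{l-1}+U_l\}$ for $l>k$. Then $B_l\le\tilde B_l\le1$. Define

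$$Z_l=\tilde B_l^{\,p}\cdot\mathbf 1\{\tilde B_i\ge y\text{ for all }k\le i\le l\}.$$

The event in the lemma implies $Z_K\ge y^p$, and $Z_k\le(y+B_k)^p$. We bound $\mathrm E[Z_K\mid\mathcal H_k]$ using two estimates.

*Geometric decay.* If $Z_{l-1}=0$ then $Z_l=0$. Otherwise $\tilde B_{l-1}\ge y\ge s_l$, and (4) and Claim 4.3(a) give

$$\mathrm E[Z_l\mid\mathcal H_{l-1}]\le(\theta\tilde B_{l-1})^p+p(\theta\tilde B_{l-1})^{p-1}s_l+2s_l^p\le\theta^p(1+Cs_l/y)Z_{l-1}.$$

Since $\sum_{l>k}s_l\le Cy$, it follows that

$$\mathrm E[Z_m\mid\mathcal H_l]\le C\theta^{p(m-l)}Z_l\qquad(k\le l\le m\le K). \tag{11}$$

*An extra factor for each long window.* Let $\lambda\ge1$ be the least integer with $\theta^\lambda\le y/2$. Then $2^\lambda\le4y^{-1/c}$. We claim that

$$\mathrm E[Z_{l+\lambda}\mid\mathcal H_l]\le C\,2^{-(p-1)(l-k)}\,\theta^{p\lambda}Z_l\qquad(k\le l\le K-\lambda). \tag{12}$$

We may assume $Z_l>0$. Let $m>l$ be the least integer with $\theta^{m-l}\tilde B_l\le y/2$. It is $\mathcal H_l$-measurable, so we may treat it as fixed. Since $y\le\tilde B_l\le1$, we have $m\le l+\lambda$ and $\theta^{m-l}\tilde B_l>\theta y/2$.

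Put $Y=\sum_{i=l+1}^m\theta^{m-i}U_i$. Then $\tilde B_m\le y/2+Y$, so $\tilde B_m\ge y$ implies $\tilde B_m\le2Y$. By Minkowski's inequality and Claim 4.3(a),

$$\mathrm E[Z_m\mid\mathcal H_l]\le2^p\,\mathrm E[Y^p\mid\mathcal H_l]\le Cs_m^p\le C2^{-(p-1)(l-k)}y^p\le C2^{-(p-1)(l-k)}\theta^{p(m-l)}Z_l.$$

Applying (11) from $m$ to $l+\lambda$ proves (12).

*Combining the estimates.* Let $j'=\min\{j,\lfloor(K-k)/\lambda\rfloor\}$. Apply (12) at $l=K-i\lambda$ for $i=1,\dots,j'$, and apply (11) from $k$ to $K-j'\lambda$. We obtain

$$\mathrm E[Z_K\mid\mathcal H_k]\le C^{j+1}\theta^{p(K-k)}Z_k\prod_{i=1}^{j'}2^{-(p-1)(K-k-i\lambda)}.$$

The factors with $j'<i\le j$ exceed $1$, so we may extend the product to $i=j$. The bound becomes

$$C^{j+1}\,2^{-a_j(K-k)}\,(2^\lambda)^{ce_j}Z_k\le C^{b_j}\,2^{-a_j(K-k)}\,y^{-e_j}Z_k.$$

Markov's inequality completes the proof. ∎

## 5 Description of high probability lower bound

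**Setup of the lower bound.** Fix $r\in(0,1]$, and put

$$h=\frac{2^{-c}r}{5c},\qquad t_0=r^{-1/\gamma}.$$

Let $\mathcal X=[0,1]$ and $x_1=1$. Consider the $1$-strongly convex functions

$$f_0(x)=\tfrac12x^2,\qquad f_1(x)=\tfrac12x^2+h\max\{0,h-x\}.$$

Their minimizers are $0$ and $h$, so every point has error at least $h^2/8$ for one of them. They agree on $[h,1]$, and on that interval both oracles use the subgradient $g_t=x_t$. A run that stays in $[h,1]$ therefore cannot distinguish them.

**Definition of gradient oracle.** Let $\zeta_t\ge0$ be i.i.d. *jumps* with $\mathrm E\,\zeta_t\le h$, whose law will be chosen later. Independently, let $\beta_t$ be i.i.d. Bernoulli variables with mean $q=1/(2t_0)$. Both oracles return $\hat g_t=g_t-\hat z_t$, where

$$\hat z_t=\zeta_t+h-H\beta_t,\qquad H=\frac{h+\mathrm E\,\zeta_t}{q}\le4ht_0.$$

This noise is i.i.d. with mean zero. Moreover,

$$\|H\beta_t\|_{L^p}\le2hq^{-\gamma}=2^{1+\gamma}h/r\le1.$$

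Since $|g_t|\le1$, condition (2) holds with $G=4$ whenever $\|\zeta_t\|_{L^p}\le1$. Rescaling then gives any other $\mu$ and $G$.

Call an integer time $t$ *covered* if some $u\le t$ satisfies

$$\min\{1,\zeta_u/u\}\,(u/t)^c\ \ge\ 2^{-c}r.$$

**Lemma 5.1.** Let $P$ be the probability that every integer in $(t_0,T]$ is covered. On one of $f_0,f_1$, any given return strategy has error at least $h^2/8$ with probability at least $P/4$. This holds even if the strategy sees $f(x_t)$ and $g_t$.

*Proof.* Let $\mathcal D$ be the event that $\sum_{u\le t}\beta_u<t/t_0$ for all $t\le T$. The running means of the $\beta_u$ form a non-negative reversed martingale with mean $1/(2t_0)$. Doob's maximal inequality gives $\Pr[\mathcal D]\ge\frac12$.

By independence, with probability at least $P/2$ the event $\mathcal D$ occurs and all times in $(t_0,T]$ are covered. We show that the run on $f_0$ then stays in $[h,1]$. This run satisfies

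$$x_{t+1}\ge\min\{1,(1-\eta_t)x_t+\eta_t\hat z_t\}.$$

For $t\le t_0$, the event $\mathcal D$ forces $\beta_t=0$. Hence $\hat z_t\ge h$, and $x_{t+1}\ge h$ by induction.

For later times we separate out the negative noise. Let $y_1=0$ and $y_{t+1}=(1-\eta_t)y_t+\eta_tH\beta_t$. Since $c\ge1$, we have $\eta_t(1-\eta_{t+1})\le\eta_{t+1}$. By induction,

$$0\le y_{t+1}\le\eta_tH\sum_{u\le t}\beta_u\le\frac ct\cdot4ht_0\cdot\frac t{t_0}=4ch.$$

The sum $v_t=x_t+y_t\ge0$ satisfies $v_{t+1}\ge\min\{1,(1-\eta_t)v_t+\eta_t\zeta_t\}$. We have $\eta_u\ge1/u$, and Bernoulli's inequality gives $1-\eta_i\ge(\frac{i-1}{i})^c$ for $i\ge2$. So if $u$ covers $t$, then

$$v_{t+1}\ge\min\{1,\zeta_u/u\}\,(u/t)^c\ge5ch.$$

Thus $x_{t+1}\ge5ch-4ch\ge h$, as required.

Now run both instances with the same noise and the same random bits for the strategy. On the event above, they have the same iterates, gradients and function values, and therefore the same output. That output has error at least $h^2/8$ for $f_0$ or for $f_1$. So the two failure probabilities sum to at least $P/2$. ∎

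It remains to choose the jumps so that $P$ is large. A jump that crosses the whole interval at time $t$ covers the times up to about $r^{-1/c}t$. We use one partial jump near time $t_0$, followed by $j(r)$ full jumps at geometrically spaced times. Appendix B carries out the calculation.

## A Proof of Claim 4.3

Let $\tau=2^{k/p}$, so that $2^{-k}\tau=\tau^{1-p}=s_k$. Write $\mathrm E_t$ for expectation given $\mathcal F_{t-1}$. Split $\hat g_t=\hat g_t'+\hat g_t''$, where $\hat g_t'=\hat g_t\mathbf 1\{\|\hat g_t\|\le\tau\}$. By (2),

$$\mathrm E_t\|\hat g_t''\|\le\tau^{1-p}=s_k,\qquad \mathrm E_t\|\hat g_t'\|^2\le\tau^{2-p}=2^{-k}\tau^2.$$

(a) The variable $U_k$ is the sum of the $2^{k-1}$ terms $X_t=2^{-k}\|\hat g''_t\|$. They satisfy

$$\mathrm E_tX_t\le2^{-k}s_k,\qquad \mathrm E_tX_t^p\le2^{-kp}=2^{-k}s_k^p.$$

Condition on $\mathcal H_{k-1}$. Every partial sum has mean at most $s_k$, and hence $(p-1)$-th moment at most $s_k^{p-1}$ by Jensen's inequality. By (4), adding one term raises the $p$-th moment by at most $(p+1)2^{-k}s_k^p$. The total is at most $\frac{p+1}2s_k^p\le2s_k^p$.

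(b) Let $Y_t=\langle\mathrm E_t\hat g_t'-\hat g_t',v_t\rangle/\tau$. Since $\hat z_t=(\mathrm E_t\hat g'_t-\hat g'_t)+\mathrm E_t\hat g''_t-\hat g''_t$,

$$N(v)\le s_k\max_m\Big|\sum_{t\le m}Y_t\Big|+s_k+U_k.$$

The $Y_t$ are martingale differences with $|Y_t|\le2$, and their conditional variances sum to at most $\frac12$. By Theorem 2.3, the maximum has $\psi_1$-norm at most $C$.

Similarly, $V\le s_k\sqrt Q+U_k$, where $Q=\sum_{t\in I_k}\|\hat g'_t\|^2/\tau^2$. The terms of $Q$ lie in $[0,1]$ and have conditional means at most $2^{-k}$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathrm E\,e^Q\le e$. Taking $\chi=1+Q+\max_m|\sum_{t\le m}Y_t|$ proves the claim. ∎

## B Proof of high probability lower bound

**Proof** (of Theorem 3.1). Write $\rho=\rho(T,\delta)$. Let $A\ge2$ be a constant, to be fixed at the end.

First suppose $\rho/A\le T^{-\gamma}$. Apply Lemma 5.1 with $r=T^{-\gamma}$ and $\zeta_t=0$. Then $t_0=T$ and $P=1$. The error is at least $r^2/C\ge\rho^2/(CA^2)$ with probability at least $\frac14>\delta$.

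Otherwise let $r=\rho/A$, so that $r\le\frac12$ and $t_0<T$. Put $\Lambda=r^{-1/c}$ and $j=j(r)=\lfloor\log(T/t_0)/\log\Lambda\rfloor$. Define

$$t_i=T\Lambda^{\,i-j-1}\qquad(1\le i\le j+1).$$

Then $t_{j+1}=T$, and $1\le t_{i+1}/t_i\le\Lambda$ for $0\le i\le j$. For these $i$, set

$$\kappa_i=r\,t_i\,(t_{i+1}/t_i)^c,\qquad q_i=\frac{\omega}{(j+1)^p\kappa_i^p},\qquad\text{where }\omega=\frac hr=\frac{2^{-c}}{5c}.$$

Note that $1\le rt_0\le\kappa_i\le t_i$. The jumps are

$$\zeta_t=\sum_{i=0}^j\kappa_i\,\epsilon_{t,i},$$

where the $\epsilon_{t,i}$ are independent Bernoulli variables with means $q_i$.

*The moment conditions.* Minkowski's inequality gives $\|\zeta_t\|_{L^p}\le\sum_i\kappa_iq_i^{1/p}=\omega^{1/p}\le1$. Since $(rt_0)^{1-p}=r$, we also have $\mathrm E\,\zeta_t\le\omega\max_i\kappa_i^{1-p}\le\omega r=h$.

*Covering.* Let $\mathcal A_i$ be the event that $\epsilon_{u,i}=1$ for some integer $u\in(t_i/2,t_i]$. On $\mathcal A_i$, every integer $t\in(t_i,t_{i+1}]$ is covered, because

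$$\min\{1,\zeta_u/u\}\,(u/t)^c\ge\frac{\kappa_i}{t_i}\Big(\frac{t_i}{2t_{i+1}}\Big)^c=2^{-c}r.$$

*The probability of covering.* Using $r^{-p}=t_0^{p-1}$,

$$t_iq_i=\frac{\omega}{(j+1)^p}\Big(\frac{t_0}{t_i}\Big)^{p-1}\Big(\frac{t_i}{t_{i+1}}\Big)^{cp}\le1.$$

Since $t_i\ge1$, the interval $(t_i/2,t_i]$ contains at least $t_i/4$ integers. Hence $\Pr[\mathcal A_i]\ge1-e^{-t_iq_i/4}\ge t_iq_i/8$.

The events $\mathcal A_i$ are independent, and $\prod_{i=1}^j(t_0/t_i)=(t_0/T)^j\Lambda^{j(j+1)/2}$. Therefore

$$P\ge\Big(\frac{\omega}{8(j+1)^p}\Big)^{j+1}\Big(\frac{t_0}T\Big)^{a_j}r^{-e_j}\ge C^{-b_j}\Psi_j(r)=(A/C)^{b_j}\Psi_j(\rho).$$

By the definition of $\rho$, we have $\Psi_j(\rho)\ge\delta$ for every $j$. Choosing $A=5C$ gives $P/4>\delta$. Lemma 5.1 finishes the proof, since $h^2/8$ is a constant multiple of $\rho^2$. ∎

## C Subexponential noise extension

Bounds for SGD under sub-Weibull noise appear in [3, 6, 16]. Part (a) of Theorem 3.5 is a short adaptation of the argument in [11, 13], with the variance absorbed into the error as in [9]. Part (b) follows from Lemma 5.1.

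**Proof** (of Theorem 3.5(a)). Take $\mu=G=1$. Jensen's inequality gives $\|g_t\|\le\log2\le1$, so again $d_t\le1$ and $\Delta(x_t)\le\frac12$. We may therefore assume $\log(3/\delta)\le T$.

Multiply (7) by $t/(2\eta_t)=t(t+1)/4$ and use (3). The distance terms become $\frac14\big(t(t-1)d_t^2-t(t+1)d_{t+1}^2\big)$, which telescope. Thus

$$\sum_{t\le T}t\,\Delta(x_t)\le\sum_{t\le T}t\langle\hat z_t,x_t-x^*\rangle+\sum_{t\le T}\|\hat g_t\|^2. \tag{13}$$

*The first sum.* We have $e^x\le1+x+x^2e^{|x|}$ and $\|\hat z_t\|\le1+\|\hat g_t\|$. So there is an absolute constant $C_0\ge1$ such that

$$\mathrm E_t\,e^{\langle\hat z_t,v\rangle}\le e^{C_0\|v\|^2}$$

for every $\mathcal F_{t-1}$-measurable $v$ with $\|v\|\le\frac12$. Take $v=\lambda t(x_t-x^*)$ with $\lambda=1/(4C_0T)$. By (3), $C_0\|v\|^2\le\lambda t\,\Delta(x_t)/2$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/3$,

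$$\sum_tt\langle\hat z_t,x_t-x^*\rangle\le\tfrac12\sum_tt\,\Delta(x_t)+4C_0T\log(3/\delta).$$

*The second sum.* Let $Q=\log(6T/\delta)\le2T$ and $X_t=\min\{\|\hat g_t\|,Q\}$. By a union bound, $X_t=\|\hat g_t\|$ for all $t\le T$ with probability at least $1-\delta/3$. Also,

$$\mathrm E_t\,e^{X_t^2/(2Q)}\le1+\frac{\mathrm E_t[X_t^2e^{X_t/2}]}{2Q}\le1+\frac CQ.$$

Hence, with probability at least $1-\delta/3$,

$$\sum_tX_t^2\le2CT+2Q\log(3/\delta)=O(T\log(3/\delta)).$$

Substituting both estimates into (13) gives $\sum_tt\,\Delta(x_t)=O(T\log(3/\delta))$ with probability at least $1-\delta$. Divide by $T(T+1)/2$ and use the convexity of $f$. ∎

**Proof** (of Theorem 3.5(b)). Use the construction of Section 5 with $r=1$, so that $t_0=1$. Let the jumps have the Weibull law $\Pr[\zeta_t\ge x]=\exp(-(x/\sigma)^\alpha)$, with $\sigma$ chosen so that $\mathrm E\,\zeta_t=h$. Then $|\hat g_t|\le2+\zeta_t$, so the tail assumption holds with a constant $G$ depending only on $\alpha$ and $c$. These instances do not depend on $T$.

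Suppose $\zeta_u\ge u$ for every power of two $u\le T$. Then each $t\le T$ is covered by the largest power of two not exceeding it. Therefore

$$P\ge\exp\Big(-\sigma^{-\alpha}\sum_{i:\,2^i\le T}2^{i\alpha}\Big)\ge\exp\Big(-\frac{\sigma^{-\alpha}T^\alpha}{1-2^{-\alpha}}\Big).$$

Lemma 5.1 gives error at least $h^2/8$ with probability at least $P/4$. Rescaling to general $\mu$ and $G$ completes the proof. ∎
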